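\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dH}{d_{\mathrm{Haus}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{A Short Proof of the Level Set Guarantee for DBSCAN on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{jiang} that DBSCAN recovers, in Hausdorff distance, every connected component of a level set $\{f\ge\lambda\}$ of a density on an unknown $d$-dimensional manifold. We keep the algorithm, the whole parameter range and the constant in the error bound. The probabilistic part consists of one Chernoff bound per sample point and a packing argument. It needs no density estimator and no uniform convergence theorem, and the assumption of valleys between clusters can be dropped. With boundary exponent $\beta$, the same proof gives the rate $(\log n/n)^{1/(2\beta+d\max\{1,\beta/2\})}$, whose exponent improves on the original one for every $\beta>1$.
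\end{abstract}

\section{Introduction}

DBSCAN \citep{ester} is a standard method for density-based clustering. Given an integer $\text{minPts}=k$ and a radius $\eps$, it keeps the samples whose $\eps$-ball holds at least $k$ samples, links those within distance $\eps$ of each other, and attaches nearby samples to the resulting groups. The main theorem of \citet[Theorem~1]{jiang} says how to choose $k$ and $\eps$ so that each connected component of $\{f\ge\lambda\}$ is close to one of these groups, at a rate governed by the intrinsic dimension of the data. Our goal is a simpler proof of that theorem.

The original proof goes through $k$-nearest neighbor density estimation. It imports a uniform convergence theorem for balls \citep{bala} and two volume estimates, and uses them to extend the upper and lower density bounds of \citet{dk} to manifolds. It then separates clusters along low-density valleys, connects each cluster by building paths of samples, and applies the density bounds again to control the Hausdorff error.

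Later analyses that we know of treat other procedures, in Euclidean space. \citet{wang}, following \citet{ss}, view the test for keeping a sample as a threshold on a kernel density estimate. They use a uniform bound for that estimate and link points at distance $2\eps$. \citet{jang} rely on the theorem in question and on its connectedness lemma. \citet{jjl} bound the Hausdorff error of the union of the clusters of a subsampled variant. \citet{emz} and \citet{shin} replace balls by grid cells and bound the mass of a cell directly from the regularity of the level set.

We use the fixed-radius viewpoint of these works, together with two observations. First, DBSCAN asks just $n$ questions about the density, one at each sample and all at the same radius. Each answer is decided by a binomial count, so a union bound over $n$ events controls them all. Second, the regularity condition already surrounds each component by a shell in which no sample is kept. An edge is too short to cross this shell, so the density beyond it is irrelevant.

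The individual tools are familiar. Proving connectedness by a covering and separation by a gap is the pattern of \citet{maier} and \citet{cd}. The passage between a graph and a union of balls appears in \citet{wang}, conditioning on the center of a ball in \citet{bala}, and the packing argument in \citet{nsw}. Our contribution is to show that these tools suffice for the full theorem. Apart from textbook calculus and probability, the only result we import is Federer's inequality \eqref{eq:reach}, which is an equivalent form of the assumption on the manifold.

\section{Overview}

\begin{itemize}\setlength\itemsep{0pt}
\item Section~\ref{sec:graph} describes the output of DBSCAN by a graph.
\item Section~\ref{sec:manifold} gives a volume estimate (Lemma~\ref{lem:volume}, proved in Appendix~\ref{app:volume}) and the one probabilistic step (Lemma~\ref{lem:count}).
\item Section~\ref{sec:rates} proves the main result (Theorem~\ref{thm:main}) and deduces the improved rate.
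\item Sections~\ref{sec:prune} and~\ref{sec:full} apply the same lemmas to false cluster removal and to densities on $\mathbb R^D$. The main result does not depend on them.
\end{itemize}
We do not revisit the estimators of $d$ and $\beta$ in \citet{jiang}, which are separate from the main theorem.

\section{DBSCAN as a neighborhood graph}\label{sec:graph}

Let $X=\{x_1,\dots,x_n\}$ be an i.i.d.\ sample from a distribution $\F$ on $\mathbb R^D$, and write $B(x,r)$ for the closed Euclidean ball.

\begin{definition}
A sample $x$ is a \emph{core-point} if $|X\cap B(x,\eps)|\ge k$. The graph $G$ has the core-points as vertices and joins two of them when their distance is at most $\eps$.
\end{definition}

A DBSCAN cluster consists of the samples that can be reached from a given core-point by steps of length at most $\eps$, each starting at a core-point \citep{ester}. There is therefore one cluster $\widehat C$ for each connected component $H$ of $G$, and
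\begin{equation}\label{eq:cluster}
H\subseteq\widehat C\subseteq\{x\in X:\dist(x,H)\le\eps\}.
\end{equation}
We use only \eqref{eq:cluster}, so it does not matter how a non-core sample adjacent to two components is assigned.

\section{Manifold Setting}\label{sec:manifold}

\subsection{Setup}

\begin{assumption}\label{as:manifold}
$\F$ has a continuous density $f$ with respect to the volume measure of a smooth compact $d$-dimensional submanifold $M\subset\mathbb R^D$ without boundary. The manifold has condition number $1/\tau$, that is, reach $\tau>0$.
\end{assumption}

By \citet[Theorem~4.18]{federer}, $M$ has reach at least $\tau$ if and only if its tangent spaces satisfy
\begin{equation}\label{eq:reach}
\dist(x-y,\,T_yM)\le\frac{|x-y|^2}{2\tau}\qquad\text{for all }x,y\in M.
\end{equation}
For $A\subseteq M$, put $A^{\oplus r}:=\{x\in M:\dist(x,A)\le r\}$. Let $v_d$ be the volume of the unit ball in $\mathbb R^d$.

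\subsection{A Supporting Bound}

\begin{lemma}[Ball volume]\label{lem:volume}
For $x\in M$ and $0<r\le\tau$,
\[
\left|\log\frac{\vol_d(M\cap B(x,r))}{v_dr^d}\right|\le\frac{d\,r^2}{2\tau^2}.
\]
\end{lemma}

Appendix~\ref{app:volume} derives this from \eqref{eq:reach} by one application of the divergence theorem. The computation is the one behind the classical monotonicity formula \citep{simon}. That the error is of second order as $r\to0$ is also classical \citep{kp}.

\subsection{Counting at a Single Radius}

Fix a level $\lambda>0$ and a failure probability $0<\delta<1$. Given a positive integer $k$ and a slack $\eta\in(0,1)$, we run DBSCAN with
\begin{equation}\label{eq:eps}
\text{minPts}=k,\qquad \eps=\left(\frac{k}{n\,v_d\,\lambda(1-\eta)}\right)^{1/d}.
\end{equation}
The slack must be small, yet dominate the sampling error and the effect of curvature:
\begin{equation}\label{eq:slack}
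\eta\le4^{-d},\qquad k\eta^2\ge12\log(2n/\delta),\qquad 2d\eps^2\le\tau^2\eta.
\end{equation}

\begin{definition}
A point $x\in M$ is \emph{dense} if $f\ge\lambda(1-\eta/4)$ throughout $M\cap B(x,\eps)$. It is \emph{sparse} if $f\le\lambda(1-4\eta)$ throughout $M\cap B(x,\eps)$.
\end{definition}

These two properties do not depend on the sample.

\begin{lemma}[Counting]\label{lem:count}
Under Assumption~\ref{as:manifold} and \eqref{eq:slack}, with probability at least $1-\delta$:
\begin{itemize}\setlength\itemsep{0pt}
\item[(a)] every dense sample is a core-point, and no sparse sample is a core-point;
\item[(b)] every dense point of $M$ is within $\eps/2$ of a sample.
\end{itemize}
\end{lemma}

\begin{proof}
For $r\le\eps$, the volume ratio in Lemma~\ref{lem:volume} lies between $e^{-\eta/4}\ge1-\eta/4$ and $e^{\eta/4}\le1+\eta$. Hence, by \eqref{eq:eps},
\begin{align}
n\F(B(x,r))&\ge k\,\frac{(1-\eta/4)^2}{1-\eta}\Big(\frac r\eps\Big)^d\ge k\Big(1+\frac\eta2\Big)\Big(\frac r\eps\Big)^d&&\text{for dense $x$ and $r\le\eps$},\label{eq:dense}\\
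n\F(B(x,\eps))&\le k\,\frac{(1-4\eta)(1+\eta)}{1-\eta}\le k(1-\eta)&&\text{for sparse $x$}.\label{eq:sparse}
\end{align}

(a) Condition on $x_i$, and suppose it is dense or sparse. The count $N=|X\cap B(x_i,\eps)|$ is a sum of independent indicators, one of them constant, with mean $\mu=1+(n-1)\F(B(x_i,\eps))$. Thus $\mathbb E s^N\le e^{\mu(s-1)}$ for all $s>0$.

If $x_i$ is dense, put $b=\eta/2$, so that $\mu\ge k(1+b)$. If it is sparse, put $b=-\eta/2$, so that $\mu\le k(1+b)$ because $k\eta\ge2$. In both cases $\mu b/(1+b)\ge kb$, and a failure of (a) at $x_i$ implies $(1+b)^{k-N}\ge1$. By Markov's inequality this has probability at most
\[
(1+b)^k e^{-\mu b/(1+b)}\le\big((1+b)e^{-b}\big)^k\le e^{-kb^2/3}=e^{-k\eta^2/12}\le\frac{\delta}{2n},
\]
where we used $|b|\le1/2$. Summing over $i$, part (a) fails with probability at most $\delta/2$.

(b) Fix a maximal set $Z$ of dense points with pairwise distances greater than $\eps/3$. The balls $B(z,\eps/6)$, $z\in Z$, are disjoint. By \eqref{eq:dense} and \eqref{eq:slack}, each has mass at least $6^{-d}k/n\ge k\eta^2/n\ge1/n$. So $|Z|\le n$, and the probability that one of these balls contains no sample is at most $ne^{-k\eta^2}\le\delta/2$. Otherwise, by maximality, every dense point is within $\eps/3+\eps/6=\eps/2$ of a sample.
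\end{proof}

\section{Consistency and Rates}\label{sec:rates}

\subsection{The Level-Set Condition}

Let $\mathcal C_\lambda$ be the family of connected components of $L:=\{x\in M:f(x)\ge\lambda\}$, which we take to be nonempty. From now on we work under Assumption~\ref{as:manifold} and the following one.

\begin{assumption}[$\beta$-regularity]\label{as:reg}
There are $\beta,r_c>0$ and $0<\check C_\beta\le\hat C_\beta$ such that, for all $C\in\mathcal C_\lambda$ and $x\in C^{\oplus r_c}\setminus C$,
\[
\check C_\beta\dist(x,C)^\beta\le\lambda-f(x)\le\hat C_\beta\dist(x,C)^\beta.
\]
\end{assumption}

\begin{remark}
This is the last clause of Assumption~3 of \citet{jiang}; the ordering of the two constants can always be arranged by enlarging $\hat C_\beta$. We do not need the other clauses, which ask for a lower level $\lambda_0\in(0,\lambda)$ and for valleys separating the components.
\end{remark}

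\subsection{Parameter Settings}\label{sec:param}

The error will be measured in terms of
\[
R:=(4\lambda\eta/\check C_\beta)^{1/\beta}.
\]
Call $(k,\eta)$ \emph{admissible} if it satisfies \eqref{eq:slack} and
\begin{equation}\label{eq:adm}
\hat C_\beta(2\eps)^\beta\le\lambda\eta/4,\qquad 3R\le r_c.
\end{equation}
In that case $2\eps\le R$, and so $R+3\eps\le r_c$.

For any fixed $0<q\le\min\{2,\beta\}$, the pair is admissible as soon as
\begin{equation}\label{eq:suff}
k\eta^2\ge12\log(2n/\delta),\qquad \eta\le c,\qquad (k/n)^{q/d}\le c\,\eta,
\end{equation}
where $c\in(0,4^{-d}]$ is a small constant depending on $q,d,\tau,\lambda,\beta,\check C_\beta,\hat C_\beta,r_c$. Indeed, $\eta\le c$ makes $R$ small, and \eqref{eq:eps} gives $\eps^q\le(2/(\lambda v_d))^{q/d}c\,\eta$. For small $c$ we get $\eps\le1$, so $\eps^2$ and $\eps^\beta$ obey this bound too, and the two conditions on $\eps$ follow.

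The setting of \citet{jiang} is
\begin{equation}\label{eq:range}
\eta=\frac{C_{\delta,n}^2}{\sqrt k},\qquad K_l(\log n)^2\le k\le K_u(\log n)^{2d/(2+d)}\,n^{2\beta'/(2\beta'+d)}.
\end{equation}
Here $\beta'=\min\{1,\beta\}$ and $C_{\delta,n}=C_0\log(2/\delta)\sqrt{d\log n}$, with $C_0$ a universal constant. Any fixed $C_0>0$ will do for us.

\begin{lemma}\label{lem:range}
If $K_l$ is large enough and $K_u>0$ is small enough, every pair in \eqref{eq:range} is admissible.
\end{lemma}

\begin{proof}
Write $\eta=a\log n/\sqrt k$, with $a=C_0^2d\log^2(2/\delta)$. We check \eqref{eq:suff} for $q=\beta'$. The range is empty for $n=1$, and for small $K_u\le1$ it forces $k\le n$. So $n\ge K_l(\log2)^2$ is as large as we wish. In particular $\log n\ge1$ and $k\eta^2=a^2(\log n)^2\ge12\log(2n/\delta)$. The lower bound on $k$ gives $\eta\le a/\sqrt{K_l}$. The upper bound, raised to the power $(2q+d)/(2d)$, gives
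\[
(k/n)^{q/d}\le\sqrt{K_u}\,\log n/\sqrt k=\sqrt{K_u}\,\eta/a.\qedhere
\]
\end{proof}

\begin{remark}
The constants $K_l,K_u$ depend only on $\delta,d,\tau,\lambda,\beta,\check C_\beta,\hat C_\beta,r_c$. All choices above can be made uniformly for $\lambda$ in a compact subinterval of $(0,\infty)$. So $\lambda$ may be replaced in this list by $\lambda_0$ and $\|f\|_\infty$, as in the original statement.
\end{remark}

\subsection{Separation and Connectedness}

In the next two lemmas, $(k,\eta)$ is admissible and the sample satisfies (a) and (b) of Lemma~\ref{lem:count}. No further probability is involved.

\begin{lemma}[Separation]\label{lem:sep}
Let $C\in\mathcal C_\lambda$. A component of $G$ that meets $C^{\oplus(R+\eps)}$ is contained in it.
\end{lemma}

\begin{proof}
Otherwise an edge leaves this set, and its outer end $x$ has $R+\eps<\dist(x,C)\le R+2\eps$. On $M\cap B(x,\eps)$ the distance to $C$ is then between $R$ and $R+3\eps\le r_c$, so $f\le\lambda-\check C_\beta R^\beta=\lambda(1-4\eta)$ there. Thus $x$ is a sparse core-point, contradicting (a).
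\end{proof}

\begin{lemma}[Connectedness]\label{lem:conn}
Let $A\subseteq M$ be nonempty and connected, and suppose all points of $A^{\oplus\eps}$ are dense. Then some component $H$ of $G$ satisfies $A\subseteq H^{\oplus\eps/2}$ and $X\cap A\subseteq H$.
\end{lemma}

\begin{proof}
By (b), each point of $A$ is within $\eps/2$ of a sample, and by (a) that sample is a core-point. So the finitely many closed sets $H^{\oplus\eps/2}$, with $H$ ranging over the components of $G$, cover $A$. They are disjoint, since different components are more than $\eps$ apart. As $A$ is connected, it lies in one of them. A sample in $A$ is then a core-point within $\eps/2$ of this $H$, so it belongs to $H$.
\end{proof}

\subsection{Hausdorff Error}

For $A,A'\subseteq M$, the Hausdorff distance $\dH(A,A')$ is the infimum of the $r$ for which $A\subseteq A'^{\oplus r}$ and $A'\subseteq A^{\oplus r}$. The second assertion below is Theorem~1 of \citet{jiang}.

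\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:manifold} and~\ref{as:reg} hold and $(k,\eta)$ is admissible. With probability at least $1-\delta$, DBSCAN with parameters \eqref{eq:eps} returns, simultaneously for every $C\in\mathcal C_\lambda$, a cluster $\widehat C$ with $\dH(C,\widehat C)\le2R$.

In particular, for $K_l$ large enough, $K_u$ small enough and any setting in \eqref{eq:range}, this holds with
\[
\dH(C,\widehat C)\le2\,(4\lambda/\check C_\beta)^{1/\beta}\,C_{\delta,n}^{2/\beta}\,k^{-1/(2\beta)}.
\]
\end{theorem}

\begin{proof}
Work on the event of Lemma~\ref{lem:count}, and let $C\in\mathcal C_\lambda$. On $C^{\oplus2\eps}$ we have $f\ge\lambda-\hat C_\beta(2\eps)^\beta\ge\lambda(1-\eta/4)$, so all points of $C^{\oplus\eps}$ are dense. Lemma~\ref{lem:conn} gives a component $H$ of $G$ with $C\subseteq H^{\oplus\eps/2}$. This component meets $C^{\oplus(R+\eps)}$, so it lies in that set by Lemma~\ref{lem:sep}. By \eqref{eq:cluster}, its cluster satisfies
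\[
C\subseteq\widehat C^{\oplus\eps/2}\qquad\text{and}\qquad\widehat C\subseteq C^{\oplus(R+2\eps)}.
\]
Since $2\eps\le R$, we get $\dH(C,\widehat C)\le2R$. The second assertion follows from Lemma~\ref{lem:range} and the definition of $R$.
\end{proof}

Because the error in Lemma~\ref{lem:volume} is quadratic, $k$ may exceed the range \eqref{eq:range} when $\beta>1$.

\begin{corollary}\label{cor:rate}
Let $q=\min\{2,\beta\}$ and $\ell=\log(2n/\delta)$, and let $c$ be as in \eqref{eq:suff}. Take $k=\lfloor c^2\ell^{d/(2q+d)}n^{2q/(2q+d)}\rfloor$ and $\eta=\sqrt{12\ell/k}$. For large $n$, with probability at least $1-\delta$, every $C\in\mathcal C_\lambda$ has a cluster $\widehat C$ with
\[
\dH(C,\widehat C)=O\Big((\ell/n)^{1/(2\beta+d\max\{1,\beta/2\})}\Big).
\]
\end{corollary}

\begin{proof}
We have $k\eta^2=12\ell$ and $(k/n)^{q/d}\le c\sqrt{\ell/k}\le c\,\eta$. Also $\eta=O((\ell/n)^{q/(2q+d)})\to0$. So \eqref{eq:suff} holds for large $n$, and $R=O(\eta^{1/\beta})$ has the stated order.
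\end{proof}

\begin{remark}
\citet{jiang} asks whether the rate $n^{-1/(2\beta+d\max\{1,\beta\})}$ is minimax optimal for $\beta>1$. Corollary~\ref{cor:rate} shows that it is not. For $\beta\le2$, DBSCAN attains the exponent $1/(2\beta+d)$ of the Euclidean problem \citep{tsybakov,singh}. We make no optimality claim for $\beta>2$.
\end{remark}

\section{Removal of False Clusters}\label{sec:prune}

Theorem~\ref{thm:main} leaves room for additional clusters. The remedy of \citet{jiang} is to run DBSCAN again, with the same $k$ and a larger slack $\tilde\eta$, and to merge the first-run clusters that lie in a common second-run cluster. Write $\tilde\eps$ and $\tilde R$ for the quantities of the second run.

Excluding clusters far from $L$ requires one global quantity,
\[
\gamma:=\lambda-\sup\{f(x):x\in M,\ \dist(x,L)\ge r_c\},\qquad\sup\emptyset:=0.
\]
It is positive by compactness and continuity. It replaces the gap in Theorem~2 of \citet{jiang}, which is defined through the valleys.

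\begin{theorem}\label{thm:prune}
Let $(k,\eta)$ and $(k,\tilde\eta)$ be admissible, and suppose
\begin{equation}\label{eq:prune}
4\lambda\eta\le\gamma,\qquad 2R\le\tau,\qquad \hat C_\beta(2R+2\tilde\eps)^\beta\le\lambda\tilde\eta/4.
\end{equation}
With probability at least $1-2\delta$, the merged clusters are in bijection with $\mathcal C_\lambda$, and corresponding sets are at Hausdorff distance at most $2R$.
\end{theorem}

The proof is in Appendix~\ref{app:prune}.

\begin{remark}
In the setting \eqref{eq:range} with $\tilde\eta\le1/2$, both $R^\beta$ and $\tilde\eps^\beta$ are $O(\eta)$. So for $K_l$ large, the hypotheses hold once $\tilde\eta$ is small and $\tilde\eta/\eta$ is large. A large constant ratio works on the whole range. The original choice $\tilde\eta=C_{\delta,n}^2/k^{1/3}$ works for $k\ge K_l(\log n)^3$. Some restriction of this order is needed for that choice, since it gives $\tilde\eta<1$ only when $k>C_{\delta,n}^6$. Enlarging $K_l$ also gives $k\eta^2\ge12\log(4n/\delta)$, which raises the probability to $1-\delta$.
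\end{remark}

\section{Full Dimensional Setting}\label{sec:full}

For a continuous density on $\mathbb R^D$, take $M=\mathbb R^D$, $d=D$ and $\tau=\infty$. Ball volumes are now exact, so Lemma~\ref{lem:volume} and the last condition in \eqref{eq:slack} are unnecessary. The remaining proofs are unchanged. For Theorem~\ref{thm:prune} we assume $\gamma>0$, which is automatic if $f$ has compact support.

We may now use $q=\beta$ in \eqref{eq:suff}. The proof of Lemma~\ref{lem:range} then shows that the bound of Theorem~\ref{thm:main} holds for
\[
K_l(\log n)^2\le k\le K_u(\log n)^{2D/(2\beta+D)}\,n^{2\beta/(2\beta+D)},
\]
and the proof of Corollary~\ref{cor:rate} gives the rate $(\log n/n)^{1/(2\beta+D)}$ for every $\beta>0$.

In this setting, \citet{jiang} states the upper limit with the factor $(\log n)^{2D/(2+D)}$. For $\beta\le1$ our range contains that one. For $\beta>1$ ours is smaller by a power of $\log n$, and Appendix~\ref{app:full} shows that the conclusion can fail at the top of the larger range. The manifold theorem is not affected.

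\section{Conclusion}

The Hausdorff guarantee for DBSCAN follows from three facts: samples near a component are core-points, they cover it at scale $\eps/2$, and a surrounding shell contains no core-point. Checking these facts directly proves the original theorem under fewer assumptions and improves its rate for $\beta>1$. For $\beta>2$ the condition $2d\eps^2\le\tau^2\eta$ is the binding one, and our argument does not reach the Euclidean exponent on a manifold.

\appendix

\section{Proof of the Ball Volume Bound}\label{app:volume}

\begin{proof}[Proof of Lemma~\ref{lem:volume}]
For $y\in M$, let $\rho(y)=|y-x|$, and let $w(y)$ be the component of $y-x$ normal to $M$ at $y$. By \eqref{eq:reach}, $|w|\le\rho^2/(2\tau)$. Write $\nabla$ and $\Delta$ for the gradient and Laplacian on $M$. Away from $x$ we have $|\nabla\rho|^2=1-|w|^2/\rho^2$, so
\begin{equation}\label{eq:grad}
1-\frac{\rho^2}{4\tau^2}\le|\nabla\rho|^2\le1.
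\end{equation}

Let $g$ be a unit-speed geodesic with $g(0)=y$. Its acceleration $g''(0)$ is normal to $M$, and applying \eqref{eq:reach} to $g(s)$ and $y$ as $s\to0$ gives $|g''(0)|\le1/\tau$. The second derivative of $\rho^2/2$ along $g$ at $0$ is $1+\langle g''(0),w\rangle$. Summing over an orthonormal basis of $T_yM$ yields
\begin{equation}\label{eq:lap}
|\Delta(\rho^2/2)-d|\le\frac{d\,\rho^2}{2\tau^2}.
\end{equation}

Let $V(r)=\vol_d\{\rho\le r\}$. By \eqref{eq:grad}, every $r\in(0,\tau]$ is a regular value of $\rho$. The coarea formula and the divergence theorem give
\[
V'(r)=\int_{\{\rho=r\}}\frac1{|\nabla\rho|},\qquad
I:=\int_{\{\rho\le r\}}\Delta(\rho^2/2)=r\int_{\{\rho=r\}}|\nabla\rho|.
\]
Put $t=r^2/\tau^2\le1$. By \eqref{eq:grad}, $(1-t/4)\,rV'\le I\le rV'$. By \eqref{eq:lap}, $I/(d\cdot V)$ is within $t/2$ of $1$. Therefore
\[
1-\frac t2\le\frac{rV'(r)}{d\cdot V(r)}\le\frac{1+t/2}{1-t/4}\le1+t.
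\]
So the derivative of $\log\big(V(r)/(v_dr^d)\big)$ is at most $d\cdot r/\tau^2$ in absolute value. This function tends to $0$ as $r\to0$, because $M$ is smooth. Integrating from $0$ proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:prune}}\label{app:prune}

\begin{proof}
Suppose the conclusions of Lemma~\ref{lem:count} hold for both runs, which has probability at least $1-2\delta$. For $C\in\mathcal C_\lambda$, put $A_C=C^{\oplus2R}$. The last condition in \eqref{eq:prune} gives $2R+2\tilde\eps\le\tilde R\le r_c/3$.

\emph{First run.} At distance at least $R$ from $L$ we have $f\le\lambda(1-4\eta)$. Up to distance $r_c$, this follows from Assumption~\ref{as:reg} applied to the component of a nearest point of $L$. Beyond $r_c$, it follows from $4\lambda\eta\le\gamma$. Since core-points are not sparse, each is within $R+\eps$ of some $C$. By Lemma~\ref{lem:sep} and \eqref{eq:cluster}, every first-run cluster lies in some $A_C$. By Theorem~\ref{thm:main}, every $A_C$ contains a first-run cluster $\widehat C$ with $\dH(C,\widehat C)\le2R$.

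\emph{Second run.} For $x\in M$, the set $M\cap B(x,2R)$ is connected. Indeed, $\rho=|\cdot-x|$ attains a minimum on each of its components. By \eqref{eq:grad} and $2R\le\tau$, one can decrease $\rho$ along a curve in $M$ from any point of this set other than $x$. So each component contains $x$. Taking the union over $x\in C$ shows that $A_C$ is connected.

By \eqref{eq:prune} and Assumption~\ref{as:reg}, all points of $A_C^{\oplus\tilde\eps}$ are dense for the second run. Lemma~\ref{lem:conn} places the nonempty set $X\cap A_C$ in a single component $\tilde H_C$ of the second graph, and Lemma~\ref{lem:sep} gives $\tilde H_C\subseteq C^{\oplus(\tilde R+\tilde\eps)}$. Points of any other $C'\in\mathcal C_\lambda$ are more than $r_c$ from $C$, since $f<\lambda$ on $C^{\oplus r_c}\setminus C$. As $\tilde R+\tilde\eps+2R\le r_c$, the component $\tilde H_C$ misses $A_{C'}$, and so $\tilde H_C\ne\tilde H_{C'}$.

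\emph{Merging.} By \eqref{eq:cluster}, a core-point belongs only to the cluster of its own component. Hence two first-run clusters are merged exactly when they lie in the same $A_C$. The merged cluster for $C$ lies between $\widehat C$ and $C^{\oplus2R}$, so its Hausdorff distance from $C$ is at most $2R$.
\end{proof}

\section{The Logarithmic Factor in the Full Dimensional Setting}\label{app:full}

Let $\beta>1$ and $f(x)=\max\{\lambda-|x|^\beta,0\}$ on $\mathbb R^D$, with $\lambda$ chosen so that $f$ integrates to one. The level set is $\{0\}$, and Assumption~\ref{as:reg} holds. Components of dimension zero are expressly allowed in \citet{jiang}. Fix any $K_u>0$, and take
\[
k=\big\lfloor K_u(\log n)^{2D/(2+D)}n^{2\beta/(2\beta+D)}\big\rfloor,\qquad\eta=C_{\delta,n}^2/\sqrt k.
\]
Then $\eps\to0$, while $\eps^\beta/\eta$ is of order $(\log n)^{2(\beta-1)/(2+D)}$ and tends to infinity.

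Every ball of radius $\eps$ has at least half its volume outside $B(0,\eps/2)$. For large $n$, the average of $f$ over it is therefore at most $\lambda-\frac12(\eps/2)^\beta\le\lambda(1-4\eta)$. So the bound \eqref{eq:sparse} holds for every $x$. By the computation in Lemma~\ref{lem:count}(a), a core-point exists with probability at most $ne^{-k\eta^2/12}\to0$. Thus, with probability tending to one, DBSCAN returns no cluster at all.

\end{document}
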